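# Minimum-Variance Local Differential Privacy for Multiple Numeric Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with local differential privacy (LDP), each user releases an unbiased $\epsilon$-LDP version of a gradient in $[-1,1]^d$. Zhao et al. do this by dividing the privacy budget among sampled attributes and applying scalar mechanisms. We study the smallest worst-case variance $V(d,\epsilon)$ over all mechanisms. First, we determine $V(d,\epsilon)$ exactly for every $d\ge2$ when $\epsilon\le0.88$, and for all large $d$ when $\epsilon<\ln(1+2\sqrt2)$. The latter threshold is sharp for our formula. Second, for every $d$ and $\epsilon$, we give a mechanism whose variance exceeds the optimum by at most $1/3$. Third, we determine $V(d,\epsilon)$ up to a factor $1+o(1)$ as $d\to\infty$, however $\epsilon$ depends on $d$. As a consequence, dividing the budget loses a factor above $6.8$ when $1\ll\epsilon\ll d$. When $\epsilon\gg d\gg1$, the optimal variance decays with three times the exponent of the piecewise mechanism of Zhao et al.

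---

Vehicles and other connected devices can train a shared model by uploading gradients. Since gradients leak information, each device randomizes its gradient first, and the variance of this randomization limits the accuracy of every training step. Zhao et al. [1] formulated the design problem as minimizing the worst-case variance subject to LDP and unbiasedness.

**Existing LDP mechanisms.** The following results are the closest to ours.

- **One attribute.** `Three-Outputs`, `PM-OPT`, `PM-SUB` and `HM-TP` of [1] improve on the mechanisms of [2], [3]. Baek et al. [4] later computed nearly optimal mechanisms numerically. Park et al. [5] found the exact optimum for $\epsilon\le0.712$ and named the $d$-dimensional cube as an open direction.
- **Budget splitting.** For $d$ attributes, [1] and [3] sample $k$ of them and spend $\epsilon/k$ on each.
- **Cap mechanisms.** These favor outputs that are well correlated with the input [2], [6]. They are exactly optimal when the inputs form a sphere [7].

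**Proposing new LDP mechanisms.** A gradient is a vector, so we optimize over all mechanisms on the cube. Table I lists the results. In it, $p=\tanh(\epsilon/2)$, $m_d$ is the finite maximum (2), and $D$ is the scalar quantity (6).

**Table I.** The minimum worst-case variance.

| Range | $V(d,\epsilon)$ |
|---|---|
| $\epsilon\le0.88$ and $d\ge2$; or $\epsilon\le1.34$ and $d$ large | exactly $\frac1p\coth\frac pd-1$ |
| $1.35\le\epsilon\le2.36$ and $d\ge2$ | $\frac d2\big(\frac{e^\epsilon+3}{e^\epsilon-1}\big)^2-1$, within $\frac2{3d}$ |
| all $d$ and $\epsilon$ | $d/m_d^2-1$, within $\frac13$ |
| $1\ll\epsilon\ll d$ | $\sim d/(2\epsilon)$ |
| $d\to\infty$ and $\epsilon/d\to\lambda\in(0,\infty)$ | $\to D(\lambda)$ |
| $\epsilon\gg d\gg1$ | $\sim\frac2{\pi e}e^{-2\epsilon/(d+2)}$ |

**Contributions.**

- `Dithered-Cap` is optimal up to an additive $1/3$ for all $d$ and $\epsilon$ (Theorem 1). We evaluate its leading term for $\epsilon\le2.36$ and bound it on both sides for all $\epsilon$ (Theorem 2).
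- `Sampled-Sign` is exactly optimal in every dimension in the high privacy regime (Theorem 3). This answers the question of [5] for cubes in that regime.
- We find matching upper and lower asymptotics for budgets that grow with $d$ (Theorem 4).

**Organization.** Section I fixes notation, Section II discusses related work, and Section III states the problem. Sections IV and V give the mechanisms and theorems. Section VI compares them with budget splitting, and Section VII concludes. All proofs are in the Appendix.

## I. Preliminaries

**Definition 1.** A mechanism $\mathcal M$ with output $Y$ is *$\epsilon$-LDP* if $\mathbb P[Y\in E\mid x]\le e^\epsilon\,\mathbb P[Y\in E\mid x']$ for all inputs $x,x'$ and all measurable sets $E$.

Throughout, $\epsilon>0$ and
$$\kappa=e^\epsilon-1,\qquad p=\tanh\frac\epsilon2=\frac\kappa{\kappa+2},\qquad t_*=2-\sqrt2 .$$
Norms are Euclidean, $u_\pm=\max\{\pm u,0\}$, and $\operatorname{sgn}0=1$. The vector $X$ is uniform on $\{\pm1\}^d$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. We put
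$$H_d(t)=\max_{\|w\|=1}\mathbb E(\langle w,X\rangle-t)_+,\qquad G(t)=\int(u-t)_+\varphi(u)\,du=\varphi(t)-t\bar\Phi(t).$$

## II. Related Work

The order of the optimal error in private vector mean estimation is studied in [2], [6], [8], [9]. Linear programming arguments for exact optimality appear in [10] and [7]. Lemma 1 below is the usual weak duality, stated for an interval in [5, Proposition 5.4].

*Limits of existing results.* The results of [4], [5] concern one attribute. The result of [7] uses rotational symmetry, which makes all inputs equivalent. On a cube, the output direction matters, and the variance must also be controlled at interior inputs.

Our constructions use several known ideas. Subtractive dithering is classical [11], and Park et al. [5] used it to equalize the variance over an interval. Joint randomized response on sampled coordinates appears in [9]. `Sampled-Sign` applies the mechanism of [5], with a retuned dither, to one sampled attribute. For $d=1$ our prior and dual solution reduce to theirs. The new step is to place the prior on the diagonals of the cube and verify the dual constraint at every output in $\mathbb R^d$. Section V adapts channel simulation [12] and the piecewise and staircase constructions [3], [13].

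The function $H_d$ also arises in the study of level-1 Fourier weight. Yu [14, Theorem 4] proved that there is a universal $T_0$ such that $H_d(t)<G(t)$ for all $d$ and all $t\ge T_0$. Our bounds on $H_d$ use a trigonometric majorant, an idea taken from Fang and Huang [15], and the induction method of Bobkov, Götze and Houdré [16].

## III. System Model and Problem Formation

Each of $n$ users holds a clipped gradient $x\in[-1,1]^d$ and independently sends $Y=\mathcal M(x)\in\mathbb R^d$. The server averages the reports. We require $\mathbb E[Y\mid x]=x$, so the worst-case mean squared error of a coordinate of the average is $\operatorname{MaxVar}(\mathcal M)/n$, where
$$\operatorname{MaxVar}(\mathcal M)=\sup_x\max_j\operatorname{Var}[Y_j\mid x].$$
Let $V(d,\epsilon)$ be the infimum of $\operatorname{MaxVar}(\mathcal M)$ over all unbiased $\epsilon$-LDP mechanisms. The next lemma gives lower bounds on it.

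**Lemma 1.** *Let $x=x(\omega)$ be a random input, and let $Y$ be the output of an $\epsilon$-LDP mechanism on $x$. Suppose that $L(\omega,Y)$ and each $L(\omega,y)$ are integrable, and that for every $y$,*
$$\mathbb E_\omega L(\omega,y)\ge\kappa\,\mathbb E_\omega L(\omega,y)_-,\quad\text{or equivalently}\quad \mathbb E_\omega L(\omega,y)\ge p\,\mathbb E_\omega|L(\omega,y)|.\tag{1}$$
*Then $\mathbb E L(\omega,Y)\ge0$.*

*Proof.* See Appendix A.

## IV. Mechanisms for Estimation of Multiple Numeric Attributes

### A. `Dithered-Cap` Mechanism

For $C\subseteq\{\pm1\}^d$, let $\xi^C$ be a random sign vector with probabilities proportional to $1+\kappa\mathbf 1_C$. Define
$$m_d=\max_C\|\mathbb E\xi^C\|=\max_C\frac{\kappa\,\|\mathbb E[X\mathbf 1_C(X)]\|}{1+\kappa\,\mathbb P[X\in C]} .\tag{2}$$

> **Algorithm 1: `Dithered-Cap`.**
> **Input:** $x\in[-1,1]^d$, $\epsilon$, and a set $C$ with $m=\|\mathbb E\xi^C\|>0$.
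> 1. Put $w=\mathbb E\xi^C/m$ and $q_4=\sum_iw_i^4$.
> 2. Independently draw $\xi=\xi^C$, a uniform permutation $\sigma$ of $\{1,\dots,d\}$, and $U$ uniform on $[-1,1]^d$.
> 3. Put $Z_j=\xi_{\sigma(j)}\operatorname{sgn}(x_j-U_j)$ for each $j$.
> 4. Return $Y$, where $Y_j=\dfrac dm\,w_{\sigma(j)}Z_j+\dfrac{w_{\sigma(j)}^2}{q_4}\,U_j$.

**Lemma 2.** *Algorithm 1 is unbiased and $\epsilon$-LDP. For every $x$ and $j$,*
$$\operatorname{Var}[Y_j\mid x]=\frac d{m^2}-1+\frac1{3dq_4}.$$

**Theorem 1.** *Let $C$ attain the maximum in (2), and let $k\le d$ be the number of nonzero coordinates of $\mathbb E\xi^C$. For all $d\ge1$ and $\epsilon>0$,*
$$\frac d{m_d^2}-1\le V(d,\epsilon)\le\frac d{m_d^2}-1+\frac k{3d},$$
*and Algorithm 1 meets the upper bound. Moreover, $m_d$ is the unique root of $t=\kappa H_d(t)$.*

*Proof.* Appendix B proves Lemma 2 and Theorem 1.

**Remark 1.** Suppose $C$ fixes $k$ signs to $+1$. Then Algorithm 1 runs a single $2^k$-ary randomized response on $k$ sampled attributes, and
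$$m=\frac{\sqrt k\,\kappa}{\kappa+2^k}.\tag{3}$$
If $\sigma$ and $U$ are shared with the server, a report takes $k$ bits.

To evaluate $m_d$ we need two bounds on $H_d$.

**Lemma 3.** *For every $d$:*

*(a) $H_d(t)\le\max\{(1-t)/2,\ (\sqrt2-t)/4\}$ for $0\le t\le1$.*

*(b) $H_d(t)\le\frac43G(t)$ for $t\ge0$.*

*Proof.* See Appendix C.

**Theorem 2.** *Let $\gamma(\kappa)$ be the root of $t=\kappa G(t)$.*

*(i) If $\epsilon\le\ln(1+2\sqrt2)$, then $m_d=p$, attained by (3) with $k=1$.*

*(ii) If $\ln(1+2\sqrt2)\le\epsilon\le\ln(5+4\sqrt2)$ and $d\ge2$, then $m_d=\sqrt2\kappa/(\kappa+4)$, attained by (3) with $k=2$.*

*(iii) For all $d$ and $\epsilon$,*
$$\frac d{\gamma(4\kappa/3)^2}-1\le\frac d{m_d^2}-1\le V(d,\epsilon)\le\frac d{\gamma(\kappa)^2}.$$
*If $\epsilon$ exceeds a universal constant, $4\kappa/3$ can be replaced by $\kappa$.*

*Proof.* See Appendix D. The upper bound in (iii) uses `PrivUnitG` [7], and the last assertion uses Yu's theorem.

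### B. `Sampled-Sign` Mechanism

For small budgets we can close the gap in Theorem 1. Put $\tau=p/d$ and $\theta=\tanh\tau$.

> **Algorithm 2: `Sampled-Sign`.**
> **Input:** $x\in[-1,1]^d$ and $\epsilon$.
> 1. Independently draw $J$ uniform on $\{1,\dots,d\}$ and $T$ uniform on $[-\tau,\tau]$.
> 2. Let $Z$ be $\operatorname{sgn}(x_J-\sinh T/\sinh\tau)$, flipped with probability $1/(e^\epsilon+1)$.
> 3. Return $Y$, where $Y_J=(\sinh T+Z\cosh T)/\sinh\tau$ and the other coordinates are $0$.

**Theorem 3.** *Suppose that*
$$p\le\max\Big\{\frac12-2\theta^2,\ t_*(1-2\theta)\Big\},\tag{4}$$
*or that $d=1$ and $p+2\theta\le1$. Then Algorithm 2 is optimal among all unbiased $\epsilon$-LDP mechanisms, and*
$$V(d,\epsilon)=\frac1p\coth\frac pd-1.\tag{5}$$

*Proof.* See Appendix E.

**Remark 2.** The case $d=1$ is the theorem of [5]. Condition (4) holds for $\epsilon\le0.88$ if $d\ge2$, for $\epsilon\le1$ if $d\ge4$, and for $\epsilon\le1.3$ if $d\ge48$.

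We have $p=t_*$ at $\epsilon=\ln(1+2\sqrt2)\approx1.342$. So for each smaller $\epsilon$, (5) holds for all large $d$. For each larger $\epsilon$, (5) fails for all large $d$, because (3) with $k=2$ then exceeds $p$.

## V. Mechanisms for Large Privacy Budgets

When $\epsilon$ is of order $d$ or larger, an additive error of $1/3$ is no longer negligible. For a Markov kernel $W$ from $[-1,1]$ to $\mathbb R$, let $\operatorname{cap}(W)$ be the supremum of the mutual information $I(\pi,W)$, in nats, over finitely supported input laws $\pi$. Define
$$D(\lambda)=\inf\{\operatorname{MaxVar}(W):\ W\text{ unbiased},\ \operatorname{cap}(W)\le\lambda\}.\tag{6}$$
This scalar problem has no privacy constraint.

**Theorem 4.** *For all $d$ and $\epsilon$, $V(d,\epsilon)\ge D(\epsilon/d)$. Now let $d\to\infty$, with $\epsilon$ depending on $d$.*

*(i) If $\epsilon/d\to0$, then $V(d,\epsilon)\sim d/m_d^2$. If also $\epsilon\to\infty$, then $V(d,\epsilon)\sim d/(2\epsilon)$.*

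*(ii) If $\epsilon/d\to\lambda\in(0,\infty)$, then $V(d,\epsilon)\to D(\lambda)\in(0,\infty)$.*

*(iii) If $\epsilon/d\to\infty$, then $V(d,\epsilon)\sim\frac2{\pi e}\,e^{-2\epsilon/(d+2)}$.*

*Proof.* See Appendix F.

Every sequence of budgets has a subsequence in one of these cases. The mechanism for (ii) simulates $d$ uses of a scalar kernel and then privately cancels its own bias. The mechanism for (iii) is a piecewise mechanism whose high-density piece is a Euclidean ball.

## VI. Comparison with Budget Splitting

Consider any scheme that samples $k$ attributes, applies an unbiased $(\epsilon/k)$-LDP scalar mechanism to each, and multiplies the results by $d/k$. This includes the multidimensional algorithms of [1], [3], even with the scalar mechanisms of [4], [5] substituted.

By Appendix B with $d=1$, the scalar output has second moment at least $\coth^2(\epsilon/2k)$ at one of the inputs $\pm1$. The worst-case variance of the scheme is therefore at least
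$$\frac dk\coth^2\frac\epsilon{2k}-1\ge3.43\,\frac d\epsilon-1,$$
since $\min_{s>0}s\coth^2(s/2)=3.43\ldots$. By Theorem 4(i), this is more than $6.8$ times the optimum when $1\ll\epsilon\ll d$.

When $\epsilon/d\to\infty$, the algorithm of [1] with `PM-SUB` has worst-case variance $(\frac53+o(1))e^{-2\epsilon/(3d)}$. Theorem 4(iii) asymptotically triples this exponent.

Table II covers fixed budgets. Its last column evaluates (3) and Theorem 2.

**Table II.** Variance divided by $d$ as $d\to\infty$, rounded to three digits.

| $\epsilon$ | Lower bound for budget splitting | Optimum over all mechanisms |
|---|---|---|
| 1 | 4.68 | 4.68 |
| 2 | 1.72 | 1.32 |
| 4 | 0.862 | between 0.385 and 0.422 |
| 8 | 0.431 | between 0.126 and 0.133 |

## VII. Conclusion

We determined the minimum worst-case variance on the cube exactly at small budgets, within $1/3$ at all budgets, and asymptotically at all budgets in high dimension. Three questions are not settled here. We have no closed form for $m_d$ at intermediate budgets, and none for $D(\lambda)$. We also do not find the exact value for fixed $d$ outside Theorem 3. In particular, we add nothing to [4], [5] when $d=1$.

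## References

[1] Y. Zhao, J. Zhao, M. Yang, T. Wang, N. Wang, L. Lyu, D. Niyato, and K.-Y. Lam, "Local differential privacy based federated learning for Internet of Things," arXiv:2004.08856.

[2] J. Duchi, M. Jordan, and M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[3] N. Wang et al., "Collecting and analyzing multidimensional data with local differential privacy," *ICDE*, 2019.

[4] I. Baek, M. Kim, and Y. D. Chung, "Certifiably optimal mechanisms for numerical data under local differential privacy," arXiv:2510.11116.

[5] H.-Y. Park, S.-M. Yoon, and S.-H. Lee, "Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime," arXiv:2612.46025.

[6] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers, "Protection against reconstruction and its applications in private federated learning," arXiv:1812.00984.

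[7] H. Asi, V. Feldman, and K. Talwar, "Optimal algorithms for mean estimation under local differential privacy," *ICML*, 2022.

[8] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," *COLT*, 2019.

[9] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," *NeurIPS*, 2020.

[10] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, 2016.

[11] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, 1964.

[12] C. Bennett, P. Shor, J. Smolin, and A. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, 2002.

[13] Q. Geng, P. Kairouz, S. Oh, and P. Viswanath, "The staircase mechanism in differential privacy," *IEEE J. Sel. Topics Signal Process.*, 2015.

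[14] L. Yu, "On average distance, level-1 Fourier weight, and Chang's lemma," arXiv:2504.02593.

[15] Y. Fang and H. Huang, "Average pairwise Hamming distance of a subset in a hypercube," arXiv:2610.40486.

[16] S. Bobkov, F. Götze, and C. Houdré, "On Gaussian and Bernoulli covariance representations," *Bernoulli*, 2001.

[17] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, 1953.

[18] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025.

## Appendix

In all lower bounds we may assume that $\operatorname{MaxVar}(\mathcal M)$ is finite.

### A. Proof of Lemma 1

The two forms of (1) agree because $|L|=L+2L_-$ and $2p/(1-p)=\kappa$.

Let $f(y\mid\omega)$ be a jointly measurable density of $Y$ with respect to the law of $\mathcal M(0)$, and put $f_0(y)=\operatorname{ess\,inf}_\omega f(y\mid\omega)$. By LDP and Fubini's theorem, for almost every $y$ we have $f_0\le f\le e^\epsilon f_0$ for almost every $\omega$. Hence
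$$\mathbb E_\omega[fL]\ge f_0\,(\mathbb E_\omega L_+-e^\epsilon\,\mathbb E_\omega L_-)\ge0.$$
Integrating over $y$ gives the claim. ∎

### B. Proofs of Lemma 2 and Theorem 1

**Lemma 2.** Given $(\sigma,U)$, each value of $Z$ has probability $c$ or $e^\epsilon c$, where $c$ does not depend on $x$. So $(\sigma,U,Z)$ is $\epsilon$-LDP, and therefore so is $Y$.

Put $B_j=\operatorname{sgn}(x_j-U_j)$. Direct computation gives
$$\mathbb EB_j=x_j,\quad\mathbb E[B_jU_j]=\frac{x_j^2-1}2,\quad\mathbb E[w_{\sigma(j)}\xi_{\sigma(j)}]=\frac md,\quad\mathbb E[w_{\sigma(j)}^3\xi_{\sigma(j)}]=\frac{mq_4}d.$$
By independence, $\mathbb EY_j=x_j$ and $\mathbb EY_j^2=d/m^2+(x_j^2-1)+1/(3dq_4)$. ∎

**Theorem 1.** The upper bound follows from Lemma 2, since $q_4\ge1/k$.

Write $m=m_d$. For a unit vector $w$, apply (2) to the set $\{\langle w,X\rangle>m\}$. This gives $\kappa\,\mathbb E(\langle w,X\rangle-m)_+\le m$, so $\kappa H_d(m)\le m$. For a maximizing $C$ and its direction $w$, (2) gives
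$$m=\kappa\,\mathbb E[(\langle w,X\rangle-m)\mathbf 1_C]\le\kappa H_d(m).$$
Thus $m=\kappa H_d(m)$. The root is unique because $H_d$ is nonincreasing.

Now take the input $X$ and $L(X,y)=m\|y\|-\langle y,X\rangle$. Then $\kappa\,\mathbb EL_-\le\kappa\|y\|H_d(m)=\mathbb EL$. By Lemma 1 and unbiasedness, $m\,\mathbb E\|Y\|\ge\mathbb E\langle Y,X\rangle=d$. Hence $\mathbb E\|Y\|^2\ge d^2/m^2$, and
$$d\cdot\operatorname{MaxVar}(\mathcal M)\ge\mathbb E\|Y\|^2-d\ge d^2/m^2-d.\qquad∎$$

### C. Proof of Lemma 3

Let $S=\langle w,X\rangle$ with $\|w\|=1$. We may assume that all $w_i\ge0$ and that $a=w_1$ is the largest. Put $b=\sqrt{1-a^2}$.

**(a)** The function $\mathbb E(S-t)_+$ is convex in $t$, and the claimed bound is linear on $[0,t_*]$ and on $[t_*,1]$. At $t=0$ the bound is $\mathbb E|S|\le1$. By symmetry of $S$, it remains to prove
$$\mathbb E(|S|-t)_+\le(\sqrt2-t)/2\qquad\text{for }t\in\{t_*,1\}.\tag{7}$$
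Note that $(\sqrt2-t_*)/2=1-t_*$. Put $a_0=0.42$ if $t=t_*$, and $a_0=0.6$ if $t=1$.

*Case 1: $a\le a_0$.* For real $s$,
$$\frac{s^2}{4t}-(|s|-t)_+=\frac{\min\{s^2,(|s|-2t)^2\}}{4t}\ge\frac{\operatorname{dist}(s,2t\mathbb Z)^2}{4t}\ge\frac t{2\pi^2}\Big(1-\cos\frac{\pi s}t\Big).$$
We claim that $|\cos(\pi u/t)|\le e^{-2u^2}$ on $[0,a_0]$. For $u\le t/2$ this follows from $\cos v\le e^{-v^2/2}$ on $[0,\pi/2]$. On $[t/2,a_0]$ the left side increases and the right side decreases, so it suffices to check $u=a_0$. There the two sides are separated by $0.64<0.70$ if $t=t_*$, and by $0.31<0.48$ if $t=1$.

Hence $\mathbb E\cos(\pi S/t)=\prod_i\cos(\pi w_i/t)\le e^{-2}$, and
$$\mathbb E(|S|-t)_+\le\frac1{4t}-0.0438\,t.$$
This is below $0.402$ at $t=t_*$ and below $0.207$ at $t=1$, which gives (7).

*Case 2: $a\ge a_0$.* Let $u=|S-aX_1|$, so that $\mathbb Eu^2=b^2$. Averaging over $X_1$ gives
$$\mathbb E(|S|-t)_+=\mathbb E\max\Big\{0,\ a-t,\ \frac{u+a-t}2,\ u-t\Big\}.$$
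For $\beta>0$ we have $u/2\le\beta/4+u^2/(4\beta)$ and $u\le\beta+u^2/(4\beta)$. Therefore
$$\mathbb E(|S|-t)_+\le\frac{b^2}{4\beta}+\max\Big\{0,\ a-t,\ \frac\beta4+\frac{a-t}2,\ \beta-t\Big\}.\tag{8}$$

Let $t=1$. The case $a=1$ is trivial, and otherwise we take $\beta=b$. Since $a\ge3/5$, the third entry is nonnegative, so it is the largest. Then (8) equals $(a+b-1)/2\le(\sqrt2-1)/2$.

Let $t=t_*$, and take $\beta=1/\sqrt2$. Each entry gives a total of at most $1-t_*$:

- For the first and fourth entries, use $b^2/\sqrt8\le1-1/\sqrt2$, which holds since $a\ge0.42$.
- For the second, use $b^2/\sqrt8\le1-a$.
- For the third, $(1-a^2)/\sqrt8+1/\sqrt{32}+a/2$ has maximum $1/\sqrt2$, attained at $a=1/\sqrt2$.

**(b)** The tangent lines of the convex function $G$ at $0.3$ and $0.9$ give, for $t\ge0$,
$$G(t)\ge0.381-0.383t,\qquad G(t)\ge0.266-0.185t.$$
Together with (a), the first proves (b) on $[0,t_*]$ and the second proves it on $[t_*,1]$.

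For $t\ge1$ we use induction on $d$. If $a=1$, then $\mathbb E(S-t)_+=0$. Otherwise $(t\pm a)/b\ge0$, and the induction hypothesis gives
$$\mathbb E(S-t)_+\le\tfrac43F(a),\qquad F(a)=\frac b2\Big[G\Big(\frac{t-a}b\Big)+G\Big(\frac{t+a}b\Big)\Big].$$
Since $F(0)=G(t)$, it suffices to show that $F'\le0$ on $[0,1)$. Put $c=t/b$, $r=a/b$ and $h(u)=e^{-u^2/2}\cosh(cu)$. Differentiation gives
$$F'(a)=\varphi(c)\Big[\int_0^rh(u)\,du-r\,h(r)\Big].$$
We have $c^2\ge1$ and $c^2-r^2\ge1$, so $c^4\ge1+c^2u^2$ for $u\in[0,r]$. Since $\tanh v\ge v/\sqrt{1+v^2}$ for $v\ge0$, it follows that $c\tanh(cu)\ge u$ there. Thus $h$ is nondecreasing on $[0,r]$, and $F'(a)\le0$. ∎

### D. Proof of Theorem 2

For $d=1$, (2) gives $m_1=p$. For $d\ge2$, Lemma 3(a) is an equality, attained by one weight or by two equal weights. The root of $t=\kappa H_d(t)$ is therefore
$$\max\Big\{\frac\kappa{\kappa+2},\ \frac{\sqrt2\kappa}{\kappa+4}\Big\}$$
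whenever this number is at most $1$, that is, whenever $\kappa\le4+4\sqrt2$. The two terms cross at $\kappa=2\sqrt2$. This proves (i) and (ii).

Lemma 3(b) gives $m_d\le\gamma(4\kappa/3)$. If $\gamma(\kappa)\ge T_0$, Yu's theorem, stated in Section II, gives $m_d\le\gamma(\kappa)$.

For the upper bound, write $\gamma=\gamma(\kappa)$ and form the unit vector $v=(x,\sqrt{d-\|x\|^2})/\sqrt d\in\mathbb R^{d+1}$. Draw $N$ with density
$$\frac{1+\kappa\mathbf 1\{\langle v,z\rangle>\gamma\}}{1+\kappa\bar\Phi(\gamma)}$$
with respect to the standard Gaussian measure. This is $\epsilon$-LDP. The equation $\gamma=\kappa G(\gamma)$ gives
$$\mathbb E\langle v,N\rangle=\frac{\kappa\varphi(\gamma)}{1+\kappa\bar\Phi(\gamma)}=\gamma,\qquad\mathbb E\langle v,N\rangle^2=1+\frac{\kappa\gamma\varphi(\gamma)}{1+\kappa\bar\Phi(\gamma)}=1+\gamma^2.$$
The component of $N$ orthogonal to $v$ is an independent standard Gaussian. So $N$ has mean $\gamma v$ and identity covariance. The first $d$ coordinates of $\sqrt d\,N/\gamma$ are thus unbiased for $x$, each with variance $d/\gamma^2$. ∎

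### E. Proof of Theorem 3

Write $s=\sinh\tau$.

**Step 1: the mechanism.** Given $(J,T)$, the bit $Z$ is a randomized response, so Algorithm 2 is $\epsilon$-LDP. Substitute $u=\sinh T/s$ and use $d\tau=p$. This gives
$$\mathbb EY_j=\frac12\int_{-1}^1\operatorname{sgn}(x_j-u)\,du=x_j,$$
$$\mathbb EY_j^2=\frac1{2ps^2}\int_{-\tau}^\tau\cosh2T\,dT+\int_{-1}^1u\operatorname{sgn}(x_j-u)\,du=\frac{\coth\tau}p+x_j^2-1.$$
So the variance equals the right side of (5) at every input.

**Step 2: a prior on the diagonals.** Note that $\theta<p$. Independently of $X$, choose one of two branches.

- With probability $\theta/p$, draw $T$ with density $\operatorname{sech}^2T/(2\theta)$ on $[-\tau,\tau]$, and put $x=(\sinh T/s)X$.
- Otherwise put $x=X$.

For $y\in\mathbb R^d$ let $R=s\|y\|$ and $S=s\langle y,X\rangle$. Define
$$L=\begin{cases}R^2-1-2S\sinh T&\text{on the first branch},\\[2pt] R^2+\dfrac{p+\theta-2S\operatorname{sech}\tau}{p-\theta}&\text{on the second branch}.\end{cases}$$

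Suppose for now that $L$ satisfies (1). We have $(\theta/p)\,\mathbb E\sinh^2T=(\tau-\theta)/p$. For any unbiased $\epsilon$-LDP mechanism, Lemma 1 gives
$$0\le\mathbb EL(\omega,Y)=s^2\,\mathbb E\|Y\|^2+1-\frac{2d(\tau-\theta)}p-\frac{2d\theta}p=s^2\,\mathbb E\|Y\|^2-1.$$
Also,
$$\mathbb E\|x\|^2=\frac{d(\tau-\theta)}{ps^2}+d\Big(1-\frac\theta p\Big)=\frac1{s^2}+d-\frac{d\coth\tau}p.$$
Subtracting gives $\mathbb E\|Y-x\|^2\ge d\,(p^{-1}\coth\tau-1)$, which proves (5). It remains to verify (1).

**Step 3: reduction to one variable.** Fix $y$ and put
$$A=\frac{R^2-1}{R^2+1},\qquad B=\frac{2|S|}{R^2+1},\qquad Q=\sqrt{A^2+B^2}.$$
Since $\mathbb ES^2=R^2$, we have $\mathbb EQ^2=1$. Since $S$ and $T$ are symmetric, $\mathbb E_\omega L=R^2+1$ and
$$\frac{p\,\mathbb E_\omega|L|}{R^2+1}=\mathbb E\big[\max\{p-\theta A,\ B\operatorname{sech}\tau\}+g\big],\qquad g=\frac12\int_{-\tau}^\tau|A-B\sinh T|\operatorname{sech}^2T\,dT.$$

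We bound $g$ in two ways. The substitution $\sinh T=\tan\psi$ gives
$$\frac12\int_{\mathbb R}|A-B\sinh T|\operatorname{sech}^2T\,dT=\frac12\int_{-\pi/2}^{\pi/2}|A\cos\psi-B\sin\psi|\,d\psi=Q.$$
Pairing $T$ with $-T$ shows that the range $|T|>\tau$ contributes at least $\int_\tau^\infty B\sinh T\operatorname{sech}^2T\,dT=B\operatorname{sech}\tau$. Hence $g+B\operatorname{sech}\tau\le Q$.

The hypotheses imply $\tau\le p<0.6$, so $s\le1$. Pairing again gives $g\le\theta\max\{|A|,B\}\le\theta Q$. Since also $-A\le Q$, condition (1) follows from
$$\mathbb E\max\{p+2\theta Q,\ Q\}\le1.\tag{9}$$

**Step 4: proof of (9).** If $d=1$, then $Q=1$, and $p+2\theta\le1$ suffices.

If $p\le\frac12-2\theta^2$, both entries in (9) are at most $(1+Q^2)/2$, whose mean is $1$.

Finally let $p\le t_*(1-2\theta)$. Then $2\theta<1$ and $p+2\theta Q\le\max\{t_*,Q\}$. Define
$$K_1(q)=t_*-\frac{1+q^2}2,\qquad K_2(q)=-\frac{(q-1)^2}2,\qquad K=\max\{K_1,K_2\}.$$
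Since $K(Q)=\max\{t_*,Q\}-(1+Q^2)/2$, it suffices to show that $\mathbb EK(Q)\le0$. This is clear for $y=0$, where $Q=1$.

For $y\ne0$ put $q=|S|/R$ and $\lambda=1-A^2\in[0,1]$, so that $Q^2=1+\lambda(q^2-1)$. Inequality (7) at $t_*$ says that $\mathbb EK(q)\le0$. We finish by proving $K(Q)\le\lambda^4K(q)$ pointwise.

For $K_1$, the inequality $4\lambda\le3+\lambda^4$ gives
$$K_1(Q)-\lambda^4K_1(q)=(\lambda-\lambda^4)\frac{1-q^2}2-(1-\lambda^4)(1-t_*)\le(1-\lambda^4)\Big(t_*-\frac58\Big)\le0.$$

For $K_2$, first let $q\le1/3$. Then $K_2(Q)\le0\le\lambda^4K_1(q)$, because $t_*>5/9$.

For $q\ge1/3$ we claim that $\lambda(1+Q)\le1+q$. If $q\ge1$, this follows from $Q\le q$. If $1/3\le q<1$, then $Q\ge q$ and
$$Q-q=\frac{(1-\lambda)(1-q^2)}{Q+q}\le(1-\lambda)(1+q),$$
so $\lambda(1+Q)\le\lambda(2-\lambda)(1+q)\le1+q$. The claim gives
$$|Q-1|=\lambda|q-1|\,\frac{1+q}{1+Q}\ge\lambda^2|q-1|,$$
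that is, $K_2(Q)\le\lambda^4K_2(q)$. ∎

### F. Proof of Theorem 4

We use two standard results.

- **Minimax theorem [17].** If $f(\pi,W)$ is continuous and concave in $\pi$ on a compact convex set, and convex in $W$ on a convex set, then $\max_\pi\inf_Wf=\inf_W\max_\pi f$.
- **Capacity as a radius [18, Chapter 5].** A kernel $W$ on a finite input set has an output law $\nu$ with $\mathrm{KL}(W_x\|\nu)\le\operatorname{cap}(W)$ for every input $x$.

The mutual information across an $\epsilon$-LDP mechanism is at most $\epsilon$, so $D$ is finite on $(0,\infty)$. Mixing kernels shows that $D$ is convex, hence continuous. It is positive by Fano's inequality for a uniform input on more than $e^\lambda$ points.

**The bound $V\ge D(\epsilon/d)$.** Let $\operatorname{MaxVar}(\mathcal M)=v$. Fix a finite grid $\Gamma\subset[-1,1]$ of mesh $\Delta$ containing $\pm1$. Let $\mathcal W$ be the convex set of unbiased kernels on $\Gamma$ with variance at most $v$.

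Draw the coordinates of $x$ independently from a law $\pi$ on $\Gamma$. By independence,
$$\sum_jI(x_j;Y_j)\le I(x;Y)\le\epsilon.$$
Each induced kernel $x_j\mapsto Y_j$ belongs to $\mathcal W$. So $\inf_{W\in\mathcal W}I(\pi,W)\le\epsilon/d$ for every $\pi$. By the minimax theorem, for each $\delta>0$ some $W\in\mathcal W$ has capacity at most $\epsilon/d+\delta$.

Extend $W$ to $[-1,1]$ by unbiased random rounding to $\Gamma$. This does not increase capacity and adds at most $\Delta^2/4$ to the variance. Letting $\delta,\Delta\to0$ gives $D(\epsilon/d)\le v$.

**(i)** Since $\ln G(t)\sim-t^2/2$, we have $\gamma(\kappa)^2\sim2\ln\kappa$ as $\kappa\to\infty$. By Theorem 2(iii), $m_d^2=O(1+\epsilon)=o(d)$. Theorem 1 now gives the first claim, and Theorem 2(iii) gives the second.

**(ii)** Only the upper bound remains. Fix $0<\delta<\lambda/3$ and $M\ge1$, and put $v=D(\lambda-3\delta)+2\delta$. Choose an unbiased $W$ of capacity at most $\lambda-3\delta$ and a grid $\Gamma$ such that random rounding followed by $W$ has variance at most $v$. Let $\nu$ be the output law given above for $W$ on $\Gamma$.

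For $z\in\Gamma^d$, let $\ell_z$ be the density of $\bigotimes_jW_{z_j}$ with respect to $\nu^{\otimes d}$. Define the probability density
$$f_z=(1-1/d)\min\{\ell_z,\ e^{(\lambda-2\delta)d}\}+c_z,$$
where the constant $c_z\in[1/d,1]$ normalizes it.

The user rounds $x$ to $z$, samples from $f_z$, and clips each coordinate to $[-M,M]$. Call the result $Y'$. Since $1/d\le f_z\le2e^{(\lambda-2\delta)d}$, this step uses a budget of at most $(\lambda-2\delta)d+\ln(2d)$.

Under $\bigotimes_jW_{z_j}$, the variable $\ln\ell_z$ is a sum of independent integrable terms. They have finitely many possible laws, each with mean at most $\lambda-3\delta$. By the weak law of large numbers, the total variation distance between $f_z$ and $\ell_z$ tends to $0$ uniformly in $z$.

Clipping the output of $W$ does not increase its squared error, and it changes the mean by at most $(v+1)/M$. Put $\eta=(v+2)/M$ and $b(x)=\mathbb E[Y'\mid x]-x$. Since $Y'$ is bounded, for large $d$ and all $x,j$ we get
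$$|b_j(x)|\le\eta,\qquad\operatorname{Var}[Y'_j\mid x]\le v+\delta.$$

To cancel the bias, the user independently draws $Y''_j\in\{\pm\coth(\delta/2)\}$ with mean $b_j(x)/\eta$ for each $j$. This is the binary mechanism of [2], and each draw is $\delta$-LDP. The output $Y=Y'-\eta Y''$ is exactly unbiased. Its total budget is at most $(\lambda-\delta)d+\ln(2d)$, which is at most $\epsilon$ for large $d$. Its variance is at most $v+\delta+\eta^2\coth^2(\delta/2)$. Now let $d\to\infty$, then $M\to\infty$, then $\delta\to0$.

**(iii)** Fix $c>0$ and put $\rho^2=c\cdot\frac2{\pi e}e^{-2\epsilon/(d+2)}$, so that $\rho\to0$. Let $\mathcal B$ be the centered ball of radius $\rho\sqrt d$, and write $|\cdot|$ for volume. Stirling's formula gives $|\mathcal B|=(2\pi e\rho^2)^{d/2}e^{o(d)}$. Hence
$$e^\epsilon\,2^{-d}\rho^2|\mathcal B|=c^{d/2}e^{o(d)}.\tag{10}$$

*Lower bound.* Let $c<1$. Take $x$ uniform on the cube and $L=\|y-x\|^2-d\rho^2$. For every $y$,
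$$\mathbb EL\ge d\,(1/3-\rho^2),\qquad\kappa\,\mathbb EL_-\le e^\epsilon d\rho^2\,2^{-d}|\mathcal B|.$$
The last quantity tends to $0$ by (10). So Lemma 1 applies for large $d$ and gives $V(d,\epsilon)\ge\rho^2$.

*Upper bound.* Let $c>1$, $q=\rho^2/d$, $a=1/(1-q)$ and $\mathcal K=[-a,a]^d+\mathcal B$. With probability $1-q$ output a uniform point of $ax+\mathcal B$. Otherwise output a uniform point of $\mathcal K$.

This mechanism is unbiased because $\mathcal K$ is symmetric. Points of $\mathcal K$ have norm at most $(a+\rho)\sqrt d$. By symmetry among the coordinates,
$$\operatorname{Var}[Y_j\mid x]\le(a-1)x_j^2+\rho^2+q(a+\rho)^2\le(1+o(1))\rho^2.$$

The ratio of any two output densities is at most $1+|\mathcal K|/(q|\mathcal B|)$. Moreover,
$$|\mathcal K|\le\int_{\mathbb R^d}\exp\Big(\rho d-\frac{\operatorname{dist}(y,[-a,a]^d)^2}\rho\Big)dy=\big[e^\rho(2a+\sqrt{\pi\rho})\big]^d=2^de^{o(d)}.$$
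By (10), the ratio is at most $1+e^\epsilon c^{-d/2}e^{o(d)}$, which is at most $e^\epsilon$ for large $d$. Hence $V(d,\epsilon)\le(1+o(1))\rho^2$.

Letting $c\to1$ from each side proves (iii). ∎
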